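# How Much Can More Data Hurt Gaussian Process Regression with Nearest Neighbours?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbour Gaussian process regression ($GPnn$/$NNGP$) predicts from a fixed number $m$ of training points. New observations displace old ones, so the risk need not decrease with the training size, even when the model is correct. We determine how far it can rise. Over Hölder kernels and covariate distributions on a ball in $\mathbb R^d$, $2\le d\le\log m$, the largest factor by which additional data can multiply the risk is $\exp(\Theta(\sqrt{d\log m}))$. A single doubling of the training set can produce a loss of this size. Relative to exact regression on $m$ random points, the worst factor in fixed dimension is only of order $\log m$. This bound holds for every continuous kernel and every distribution, and the squared exponential kernel attains it. For Matérn-$\nu$ kernels, the worst factor between any two training sizes is bounded if $\nu<1$ and of order $\log m$ if $\nu>1$. The proofs split the nearest-neighbour graph into a small number of sequential prediction problems and expand the kriging operator into locally low-rank terms.

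## 1 Introduction

Gaussian process ($GP$) regression gives predictions and error bars in closed form, at a cost that is cubic in the training size $n$. One way around this cost is to condition only on the $m$ training points nearest to each test point. This is the prediction rule of $NNGP$ (Datta et al., 2016; Finley et al., 2019) and of $GPnn$ (Allison et al., 2023). In practice $m$ often does not follow $n$: Allison et al. (2023) use $m=400$ on data sets ranging from thousands of points to over a million. Allison, Maciazek and Stephenson (2026) analyse this regime and show that the risk tends to the noise variance divided by $m$.

We study what happens on the way to that limit. An exact, correctly specified $GP$ keeps every observation, so its risk can only fall. With $m$ fixed, each point that enters a neighbourhood pushes another out, and the newcomer may merely repeat what the other neighbours already say. This raises three questions.

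- By what factor can a larger training set increase the risk?
- Can the $m$ nearest neighbours be worse than $m$ points chosen at random?
- Which kernels and designs are protected against these effects?

We answer them as follows.

1. **The worst-case cost of more data.** For Hölder kernels and bounded covariates the factor is $\exp(\Theta(\sqrt{d\log m}))$ (Theorem 1). In any fixed dimension $d\ge2$, it grows faster than every power of $\log m$ and more slowly than every power of $m$.
2. **Comparison with random subsets.** For every kernel, distribution and $n$, the nearest-neighbour risk is at most $O_d(\log m)$ times that of a random subset of size $m$. The logarithm is necessary (Theorem 3).
3. **Standard kernels.** Matérn kernels have a transition at $\nu=1$ (Theorem 4). For homogeneous Poisson covariates and the usual kernels, more data never hurt (Proposition 5).

Each theorem is followed by a roadmap. Complete proofs are in the appendices.

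## 2 Prior Work

Conditioning on nearby observations goes back at least to Vecchia (1988). The closest works are Allison et al. (2023), Stephenson et al. (2024) and Allison et al. (2026). They give limits of the risk and upper bounds that decrease with $n$. These bounds have no matching lower bounds for a given distribution, so they do not compare the risks at two training sizes. The quality of local conditioning has also been studied through the screening effect (Stein, 2002), through posterior contraction (Kassi et al., 2026) and numerically (Arora and Geoga, 2026). For the ratio studied here, we know of no earlier general bound beyond the trivial $O(m)$.

Non-monotone learning curves are known for the 1-nearest-neighbour classifier (Devroye et al., 1996, Section 6.8) and for misspecified $GP$s (Sollich, 2002). Viering and Loog (2023) survey the subject. In our setting the model is correct, and the loss comes entirely from the choice of neighbours.

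Several of our tools are established. Lemma A.1 combines the lower bound of Opper and Vivarelli (1999) with the exchangeability argument of Mourtada and Rosasco (2022). Log-determinants are the standard way to sum sequential variances (Seeger et al., 2008; Srinivas et al., 2010). The cones in Lemma B.1 follow Stone (1977). Lemma C.1 is a Whitney-type partition for the radius function used by Chazal et al. (2011). The chain decomposition in Lemma B.1 and the low-rank estimate in Lemma C.2 appear to be new.

## 3 Preliminaries

**Response Model.** The covariates $X_1,X_2,\dots$ and the test point $X_*$ are i.i.d. with law $P$ on $\mathbb R^d$. The responses are $Y_i=w(X_i)+\xi_i$, where $w\sim GP(0,\kappa c)$ and $\xi_i\sim N(0,1)$. Covariates, field and noise variables are all independent. The kernel $c$ is continuous, absorbs the lengthscale, and satisfies $c(x,x)=1$. Thus $\kappa>0$ is the signal-to-noise ratio. This is the $NNGP$ response model with a known trend removed.

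**Predictive Variance.** Let $\phi:\mathbb R^d\to\mathcal H$ be a feature map with $\langle\phi(x),\phi(x')\rangle=\kappa c(x,x')$, and write $f(x)=\langle f,\phi(x)\rangle$. Given responses at a finite multiset $S$, the posterior variance of $w(x)$ is
$$
v(x\mid S)=\langle\phi(x),(I+\hat T_S)^{-1}\phi(x)\rangle,\qquad \hat T_S=\sum_{y\in S}\phi(y)\otimes\phi(y).
$$
We put $\Sigma=\mathbb E[\phi(X_*)\otimes\phi(X_*)]$ and $\mathrm{df}(T)=\operatorname{tr}[T(I+T)^{-1}]$. Balls $B(x,r)$ are closed.

### 3.1 Risk and Risk Inflation

Let $2\le m\le n$. Let $\mathcal N$ consist of the $m$ Euclidean nearest neighbours of $X_*$ among $X_1,\dots,X_n$, with ties broken by index. For isotropic strictly decreasing kernels these are also the nearest neighbours in the kernel-induced metric $\sqrt{1-c}$. The predictor $\hat w$ is the posterior mean given their responses, and its risk is
$$
\mathcal R_{n,m}=\mathbb E(\hat w(X_*)-w(X_*))^2=\mathbb E\,v(X_*\mid\mathcal N).
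$$
In particular $\mathcal R_{k,k}$ is the risk of the exact $GP$ on $k$ points, with $\mathcal R_{0,0}=\kappa$. We always have (Appendix A)
$$
\frac{\kappa}{1+\kappa m}\le\mathcal R_{n,m}\le\kappa. \tag{1}
$$

**Definition (Risk Inflation).**
$$
\Lambda_m(c,P)=\sup_{m\le n\le n'}\frac{\mathcal R_{n',m}}{\mathcal R_{n,m}}.
$$

More data never hurt exactly when $\Lambda_m=1$, and (1) gives $\Lambda_m\le1+\kappa m$.

**Remark (Other Predictors and Criteria).** Our order-of-magnitude results carry over to three variants.

- The $\Gamma$-correction of Allison et al. (2026) adds $(\kappa-v)/(\kappa m)^2$ to $v$, a relative change of $O(1/m)$.
- The error of a linear predictor is a nonnegative combination of the signal and noise variances. Misspecifying these changes the risk by a bounded factor.
- The excess negative log-likelihood is $\frac12\mathbb E\log(1+v)$, which is comparable to $\mathcal R_{n,m}$.

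## 4 The Worst-Case Cost of More Data

We use two assumptions.

**(AM.1)** $P$ is supported in the unit ball $\Omega$ of $\mathbb R^d$.

**(AM.2)** $1-c(x,x')\le L\|x-x'\|^{2p}$ on $\Omega$, where $L>0$ and $0<p\le1$.

No density is required, and the kernel need not be stationary.

**Theorem 1 (Sharp Order of Risk Inflation).** *There are positive constants $a_1,a_2,m_0$, depending only on $\kappa,L,p$, such that the following hold for $m\ge m_0$ and $2\le d\le\log m$.*

*(i) Under (AM.1–2), for all $n'\ge n\ge m$,*
$$
\mathcal R_{n',m}\le\exp\big(a_2\sqrt{d\log m}\big)\,\mathcal R_{n,m}.
$$

*(ii) There are a stationary kernel and a distribution satisfying (AM.1–2), and an $n\ge m$, such that*
$$
\mathcal R_{2n,m}\ge\exp\big(a_1\sqrt{d\log m}\big)\,\mathcal R_{n,m}.
$$
*The same example works when neighbours are chosen in the kernel-induced metric.*

**Proof Roadmap.** *Full proof:* Appendices C and D.

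*Strategy for (i).* Partition the space at the scale of the neighbourhoods for size $n$. Show that a small risk at size $n$ forces the kernel to have low rank on the cells, on average. Low rank then controls the risk at every larger size.

- Lemma C.1 builds the partition and counts the cells from which a given cell can be reached.
- Lemma C.2 converts prediction error into local rank.
- Lemmas B.1 and B.2 convert local rank into risk at size $n'$.

*Strategy for (ii).* Each of $M$ clusters borrows information from a cluster that is sampled $K$ times more heavily. That cluster borrows in turn, along a ladder of $J$ rungs ending at a common source. The rungs can lengthen geometrically, so one source serves $M=e^{\Theta(dJ)}$ ladders. The neighbour budget requires $K^J\lesssim m$. Doubling the sample cuts the lowest rung of every ladder and costs roughly a factor $\min\{K,M\}$. Balancing gives $\log K\asymp\sqrt{d\log m}$. ∎

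**Remark (The Examples).** Our examples depend on $m$, and their constants are not optimised. They are finitely supported, but the estimates hold for every way of breaking ties. By continuity of $v$, they survive spreading each atom over a tiny ball and adding a tiny uniform component. So $P$ can be given a smooth positive density on $\Omega$.

The restrictions to $d\ge2$ and to a fixed ball both matter.

**Proposition 2 (Role of the Hypotheses).**

*(i) If $d=1$ and $P$ has no atoms, then $\Lambda_m\le C\log^2m$ for every kernel, with $C$ depending only on $\kappa$.*

*(ii) If $d=2$ and (AM.1) is dropped, then $\Lambda_m\ge a\sqrt m/\log m$ is possible for all large $m$, even with (AM.2) holding on the whole plane. Here $a>0$ depends only on $\kappa$.*

Part (i) is proved in Appendix C and part (ii) in Appendix D.

## 5 Nearest Neighbours versus Random Subsets

The first point of the learning curve, $\mathcal R_{m,m}$, is the risk of the subset-of-data method, which keeps $m$ random training points and discards the rest. Against this baseline the loss is much smaller, and neither assumption is needed.

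**Theorem 3 (Comparison with a Random Subset).** *Let $\gamma_d=2\cdot9^d$.*

*(i) For every $c$, every $P$ on $\mathbb R^d$ and every $n\ge m$,*
$$
\mathcal R_{n,m}\le(1+\kappa)\frac{\gamma_d}{m}\log\det(I+m\Sigma).
$$
*Consequently,*
$$
\mathcal R_{n,m}\le(1+\kappa)\gamma_d\min\Big\{\frac1m\sum_{k=0}^{m-1}\mathcal R_{k,k},\ \big(1+\log(1+\kappa m)\big)\mathcal R_{m,m}\Big\}.
$$

*(ii) Fix $d\ge1$ and a squared exponential kernel or a Matérn kernel with $\nu>1$. There is $a>0$ such that, for all large $m$, some $P$ on $\Omega$ has $\mathcal R_{2m,m}\ge a(\log m)\,\mathcal R_{m,m}$.*

**Proof Roadmap.** *Full proof:* Appendices B and D.

*Strategy.* Any $n+1$ points can be arranged in $O_d(n/m)$ lists such that each point has all its predecessors among its neighbours. The variances along a list are controlled by a log-determinant, and concavity averages over the lists. For (ii), a heavy atom stops each of $\Theta(\log m)$ geometrically spaced atoms from using the more informative ones further out. ∎

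If the exact learning curve is of order $k^{-b}$ with $0<b<1$, the first term of the minimum removes the logarithm. Nearest neighbours are then never worse than a random subset by more than a constant factor.

## 6 Matérn Kernels and Homogeneous Designs

**Theorem 4 (Transition at $\nu=1$).** *Fix $d$, $\kappa$ and a Matérn-$\nu$ kernel $c$. Taking the supremum over all $P$ on $\Omega$, as $m\to\infty$,*
$$
\sup_P\Lambda_m(c,P)\asymp\begin{cases}1,&\nu<1,\\ \log m,&\nu>1.\end{cases}
$$
*The upper bound $O(\log m)$ also holds for $\nu=1$.*

**Proof Roadmap.** *Full proof:* Appendix E.

*Strategy.* Compare $\mathcal R_{n,m}$ with a quantity that decreases in $n$. For $\nu<1$, the error of the best local average serves. For larger $\nu$, use the partition of Lemma C.1 and pay for a fixed space of polynomials on each cell. ∎

Call a stationary kernel $c(x,x')=c_0(x-x')$ *self-decomposable* if, for each $t\in(0,1)$, we have $c_0(x)=c_0(tx)g_t(x)$ for some real correlation function $g_t$. Squared exponential and Matérn kernels have this property (Appendix E).

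**Proposition 5 (Homogeneous Designs).** *For a self-decomposable kernel, $v(0\mid tS)\le v(0\mid S)$ for every finite $S$ and $0<t<1$. Hence, if the covariates form a homogeneous Poisson process on $\mathbb R^d$, the risk at a fixed test point is non-increasing in the intensity for every $m$.*

## 7 Summary and Conclusions

With a fixed neighbour budget, a correct model does not guarantee a decreasing learning curve. The possible increase is $\exp(\Theta(\sqrt{d\log m}))$ over Hölder kernels. It is logarithmic for smooth Matérn kernels and bounded for rough ones. For every kernel, the loss against a random subset is at most logarithmic in fixed dimension.

We have not determined the constant in the exponent of Theorem 1, the exact order in dimension one, or the case $\nu=1$. The kernel in Theorem 1(ii) is stationary but not isotropic. Over isotropic kernels, our results place the worst case between $\log m$ and the bound of Theorem 1.

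## Appendix A. Basic Inequalities

Unless stated otherwise, $C$ and $a$ denote positive constants that depend only on $\kappa,L,p$ and may change from line to line. The variance has the standard variational forms
$$
v(x\mid S)=\min_{(b_y)}\Big\{\Big\|\phi(x)-\sum_{y\in S}b_y\phi(y)\Big\|^2+\sum_{y\in S}b_y^2\Big\}
=\max_{f\ne0}\frac{f(x)^2}{\|f\|^2+\sum_{y\in S}f(y)^2}. \tag{2}
$$
Taking $b=0$ and $f=\phi(x)$ gives (1). If $k$ points of $S$ lie within distance $t$ of $x$, equal weights on them give, under (AM.2),
$$
v(x\mid S)\le1/k+2\kappa Lt^{2p}. \tag{3}
$$

For a given $n$, put $\mu=nP$ and $T_A=\int_A\phi\otimes\phi\,d\mu$.

**Lemma A.1.** *For every Borel set $A$,*
$$
\mathbb E\big[1_A(X_*)\,v(X_*\mid\{X_1,\dots,X_n\}\cap A)\big]\le(1+\kappa)\,\mathrm{df}(T_A)/n.
$$
*Moreover, $\mathcal R_{n,m}\ge\mathcal R_{n,n}\ge\operatorname{tr}[\Sigma(I+n\Sigma)^{-1}]$.*

*Proof.* Let $S$ consist of those of $X_*,X_1,\dots,X_n$ that lie in $A$, and let $v_y=v(y\mid S\setminus y)$. The Sherman–Morrison formula gives $\sum_{y\in S}v_y/(1+v_y)=\mathrm{df}(\hat T_S)$. By exchangeability, $v_y\le\kappa$ and concavity of $\mathrm{df}$, the expectation is at most
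$$
\frac{1+\kappa}{n+1}\,\mathrm{df}\Big(\frac{n+1}{n}T_A\Big)\le\frac{1+\kappa}{n}\,\mathrm{df}(T_A).
$$
The second claim follows because $v$ decreases when points are added and inversion is operator convex. ∎

## Appendix B. Chains in the Nearest-Neighbour Graph

Fix points $x_0,\dots,x_n$ with $n\ge m$. Let $\mathcal N_i$ be the $m$ nearest neighbours of $x_i$ among the others, and $r_i$ the distance to the furthest of them. Put $B_i=B(x_i,r_i)$ and $v_i=v(x_i\mid\mathcal N_i)$. Every other point at distance less than $r_i$ belongs to $\mathcal N_i$.

A *chain* is a list of distinct indices such that, for each member $i$, the locations of the earlier members occur in $\mathcal N_i$, counted with multiplicity.

**Lemma B.1.** *Let $\mathcal I$ be a set of indices, and let $N$ be the number of points in $\bigcup_{i\in\mathcal I}B_i$. Then $\mathcal I$ can be partitioned into at most $\gamma_dN/(m+1)$ chains.*

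*Proof.* Go through $\mathcal I$ in order of increasing $r_i$, selecting $i$ if $B_i$ misses all balls selected earlier. Assign each $i\in\mathcal I$ to a selected $s$ with $r_s\le r_i$ and $B_s\cap B_i\ne\emptyset$. The selected balls are disjoint, and $B_s$ contains $N_s\ge m+1$ points. It therefore suffices to split the indices assigned to $s$ into at most $\gamma_dN_s/(m+1)$ chains.

Move $x_s$ to the origin. Each assigned index satisfies $r_i\ge\max\{r_s,\|x_i\|-r_s\}$. By the volume bound for a maximal $\frac14$-separated set, the unit ball splits into at most $9^d$ pieces within which all distances are less than $\frac12$.

*Points with $\|x_i\|>2r_s$.* Group them by the piece containing $x_i/\|x_i\|$, and order each group by increasing norm. If $j$ precedes $i$, then
$$
\|x_i-x_j\|<\|x_i\|-\|x_j\|+\tfrac12\|x_j\|<\|x_i\|-r_s\le r_i.
$$
This gives at most $9^d$ chains.

*Points with $\|x_i\|\le2r_s$.* If $r_s>0$, group them by the piece containing $x_i/(2r_s)$. Distances within a group are less than $r_s$, so we get at most $9^d$ further chains. If $r_s=0$, these points and all their neighbours lie at the origin. Any $m+1$ of them form a chain, so $\lceil N_s/(m+1)\rceil$ chains suffice. ∎

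**Lemma B.2.** *Suppose a random index set $\mathcal I$ is partitioned into $q$ chains, with $\mathbb Eq\le\bar q$. Suppose also that $\mathbb E\sum_{i\in\mathcal I}\phi(x_i)\otimes\phi(x_i)\preceq\bar q\,U$ for a positive trace-class operator $U$. Then*
$$
\mathbb E\sum_{i\in\mathcal I}v_i\le(1+\kappa)\,\bar q\,\log\det(I+U).
$$

*Proof.* Let $S=(y_1,y_2,\dots)$ be the locations of a chain. The matrix determinant lemma gives
$$
\log\det(I+\hat T_S)=\sum_k\log\big(1+v(y_k\mid y_1,\dots,y_{k-1})\big).
$$
Each $v_i$ is at most the corresponding sequential variance. Concavity of $\log\det$ at $U$ then gives
$$
\sum_{i\in\text{chain}}\log(1+v_i)\le\big[\log\det(I+U)-\mathrm{df}(U)\big]+\operatorname{tr}[(I+U)^{-1}\hat T_S].
$$
The first bracket is nonnegative. Summing over chains and taking expectations bounds the total by $\bar q\log\det(I+U)$. Finally, $v_i\le(1+\kappa)\log(1+v_i)$. ∎

**Proof of Theorem 3(i).** Apply the lemmas to all of $n+1$ i.i.d. points, with $\bar q=\gamma_d(n+1)/m$ and $U=m\Sigma$. Each $v_i$ has mean $\mathcal R_{n,m}$, which proves the first bound. By Lemma A.1,
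$$
\log\det(I+m\Sigma)=\int_0^m\operatorname{tr}[\Sigma(I+t\Sigma)^{-1}]\,dt\le\sum_{k<m}\mathcal R_{k,k}.
$$
For $0\le u\le\kappa m$ we also have $\log(1+u)\le(1+\log(1+\kappa m))\,u/(1+u)$. Apply this to the eigenvalues of $m\Sigma$ and use $\mathrm{df}(m\Sigma)\le m\mathcal R_{m,m}$. ∎

## Appendix C. The Upper Bound on Risk Inflation

### C.1 An Adapted Partition

Assume (AM.1–2). Fix $n$ and a mass level $\beta\ge m/4$, and put $\delta=m^{-1/(2p)}$. Define
$$
r(x)=\inf\{t\ge0:\mu(B(x,t))\ge\beta\},\qquad\rho_x=\min\{2,\max\{\delta,r(x)\}\},
$$
with $\inf\emptyset=\infty$. The function $\rho$ is 1-Lipschitz. Call $z$ *dense* if $r(z)<\delta$, and *regular* otherwise.

**Lemma C.1.** *There are a finite set $Z\subset\Omega$ and a Borel partition $(A_z)_{z\in Z}$ of $\Omega$ with the following properties.*

*(a) $A_z\subset B(z,\rho_z/8)$, and the balls $B(z,\rho_z/20)$ are disjoint.*

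*(b) For any $y$ and $j\ge0$, at most $D_j=(1+\log_2(2/\delta))(41\cdot3^j)^d$ points $z\in Z$ satisfy $\|z-y\|\le3^j\rho_z$.*

*(c) If $z$ is regular, then $\mu(B(z,\rho_z/2))<\beta$.*

*(d) For every $n'\ge n$, test points in dense cells contribute at most $C/m$ to $\mathcal R_{n',m}$.*

*Proof.* Take $Z$ maximal subject to the disjointness in (a). Each $x\in\Omega$ then has a $z\in Z$ with
$$
20\|x-z\|\le\rho_x+\rho_z\le2\rho_z+\|x-z\|.
$$
Hence the balls $B(z,\rho_z/8)$ cover $\Omega$, which gives (a).

For (b), consider the $z$ with $\rho_z\in[s,2s)$. They lie within $2\cdot3^js$ of $y$ and carry disjoint balls of radius $s/20$. So there are at most $(1+40\cdot3^j)^d$ of them. Sum over $s=\delta,2\delta,4\delta,\dots$ up to 2.

Part (c) holds because $\rho_z\le r(z)$ for regular $z$.

If $x$ lies in a dense cell, then $\mu(B(x,2\delta))\ge m/4$. By Chernoff's bound, at least $m/8$ neighbours lie in this ball, except with probability $e^{-m/32}$. Now (3) gives (d). ∎

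### C.2 From Prediction Error to Local Rank

The next lemma applies to any finite Borel partition $(A_z)$ and any Borel sets $A_z^+$. Write $z\to z'$ if $A_z^+$ meets $A_{z'}$, and put
$$
\ell_z=\operatorname{tr}\big[T_{A_z}(I+T_{A_z^+})^{-1}\big],\qquad\ell=\sum_z\ell_z.
$$
Eigenvalues $\lambda_i$ are listed in decreasing order.

**Lemma C.2.** *Let $j\ge1$ and $K\ge4$. Suppose each point lies in at most $D$ of the sets $A_z^+$. Suppose each $z'$ can be reached in fewer than $j$ steps from at most $D'$ indices, itself included. Then there are integers $k_z\ge0$ with*
$$
\sum_zk_z\le KDD'\ell,\qquad\sum_z\sum_{i>k_z}\lambda_i(T_{A_z})\le8\ell+2\kappa nK^{-j}.
$$

*Proof.* Let $\Phi:\mathcal H\to L^2(\mu)$ send $f$ to $f(\cdot)$, so that $\|\Phi\|_{HS}^2=\kappa n$. Let $\Pi_z$ and $\Pi_z^+$ denote multiplication by the indicators of $A_z$ and $A_z^+$. Set
$$
E_z=\Pi_z\Phi(I+T_{A_z^+})^{-1},\qquad W_z=E_z\Phi^*\Pi_z^+.
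$$
Since $\Phi^*\Pi_z^+\Phi=T_{A_z^+}$,
$$
\Pi_z\Phi=E_z+W_z\Phi,\qquad\|E_z\|_{HS}^2+\|W_z\|_{HS}^2=\ell_z.
$$

Split the singular value decomposition of $W_z$ as $F_z+G_z$, where $F_z$ carries the singular values above $(KD)^{-1/2}$. Then $\operatorname{rank}F_z\le KD\ell_z$. Both parts are unchanged by multiplication by $\Pi_z$ on the left and $\Pi_z^+$ on the right.

Let $E,F,G$ be the sums over $z$. The ranges for different $z$ are orthogonal, so $\|E\|_{HS}^2\le\ell$ and
$$
\|Gu\|^2\le\frac1{KD}\sum_z\|\Pi_z^+u\|^2\le\frac{\|u\|^2}{K}.
$$
Iterating $\Phi=F\Phi+E+G\Phi$ gives
$$
\Phi=\sum_{i<j}G^iF\Phi+\Delta,\qquad\Delta=\sum_{i<j}G^iE+G^j\Phi.
$$
As $\|G\|\le K^{-1/2}\le\frac12$, we have $\|\Delta\|_{HS}^2\le8\ell+2\kappa nK^{-j}$.

Let $k_z$ be the rank of $\Pi_z\sum_{i<j}G^iF\Phi$. The operator $\Pi_zG\Pi_{z'}$ vanishes unless $z\to z'$. Hence $k_z$ is at most the sum of $\operatorname{rank}F_{z'}$ over those $z'$ reachable from $z$ in fewer than $j$ steps. Summing over $z$ proves the first claim.

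Finally, $T_{A_z}=(\Pi_z\Phi)^*(\Pi_z\Phi)$. The Eckart–Young theorem gives $\sum_{i>k_z}\lambda_i(T_{A_z})\le\|\Pi_z\Delta\|_{HS}^2$, and summing proves the second claim. ∎

### C.3 Proof of Theorem 1(i)

Use Lemma C.1 with $\beta=4m$, and put $A_z^+=B(z,\frac54\rho_z)$.

*Step 1: the risk at size $n$ controls $\ell$.* For $x\in A_z$, the ball $B(x,\rho_x)$ lies in $A_z^+$. It either contains $\Omega$ or has $\mu$-mass at least $4m$. By Chernoff's bound, all neighbours of $x$ lie in $A_z^+$, except with probability $e^{-m}$. The expected number outside is thus at most $me^{-m}\le1$, and
$$
\mathbb E[\hat T_{\mathcal N}\mid X_*=x]\preceq T_{A_z^+}+\kappa I.
$$
Operator convexity of inversion gives
$$
\mathbb E\,v(x\mid\mathcal N)\ge(1+\kappa)^{-1}\big\langle\phi(x),(I+T_{A_z^+})^{-1}\phi(x)\big\rangle.
$$
Integrating against $\mu$ yields
$$
\ell\le(1+\kappa)\,n\,\mathcal R_{n,m}. \tag{4}
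$$

*Step 2: the cells control the risk at size $n'$.* Draw $n'+1$ points, and consider those in a regular cell $A_z$. The cell has diameter at most $\rho_z/4$, so the points with $r_i>\rho_z/4$ form a single chain. The others have $B_i\subset B(z,\rho_z/2)$. By Lemmas B.1 and C.1(c), the expected number of chains needed is at most
$$
1+4\gamma_d\frac{n'+1}{n}\le\bar q:=5\gamma_d\frac{n'+1}{n}.
$$
Apply Lemma B.2 with $U=T_{A_z}$, divide by $n'+1$, and sum over the cells. With Lemma C.1(d), this gives
$$
\mathcal R_{n',m}\le\frac Cm+\frac{C\gamma_d}{n}\sum_{z\text{ regular}}\log\det(I+T_{A_z}). \tag{5}
$$

*Step 3: combining the bounds.* If $z\to z'$, then $\|z-z'\|\le\frac54\rho_z+\frac18\rho_{z'}$. The Lipschitz property gives $\|z-z'\|\le2\rho_z$ and $\rho_{z'}\le3\rho_z$. A path of fewer than $j$ steps from $z$ therefore ends within $3^j\rho_z$ of $z$. By Lemma C.1(b), Lemma C.2 applies with $D=D_1$ and $D'=D_j$.

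For regular $z$ we have $\|T_{A_z}\|\le4\kappa m$, so
$$
\log\det(I+T_{A_z})\le k_z\log(1+4\kappa m)+\sum_{i>k_z}\lambda_i(T_{A_z}).
$$
If $K^j\ge m$, then (1), (4), (5) and Lemma C.2 give
$$
\mathcal R_{n',m}\le C\gamma_dKDD'(\log m)\,\mathcal R_{n,m}. \tag{6}
$$
Choose $j=\lceil\sqrt{(\log m)/d}\,\rceil$ and $K=4\exp\sqrt{d\log m}$. Since $d\le\log m$, the logarithm of the factor in (6) is at most $C\sqrt{d\log m}$. ∎

### C.4 Proof of Proposition 2(i)

Split the line into consecutive intervals $A_z$ of $\mu$-mass between $4m$ and $8m$, using a single interval if $n<4m$. Let $A_z^+$ be the union of $A_z$ and the adjacent intervals.

At any size $n'\ge n$, a point of $A_z$ has a neighbour outside $A_z^+$ only if an adjacent interval holds fewer than $m$ points. This has probability at most $2e^{-m}$. Since $2me^{-m}\le1$, inequality (4) follows as before.

Ties have probability zero. So in a sample of size $n'+1$, the union of the balls $B_i$ centred in $A_z$ contains on average at most $(24m+8m)(n'+1)/n$ points. Lemmas B.1 and B.2 give (5), summed over all cells. Thus (6) holds with $D=3$, $D'=2j$, $K=4$ and $j=\lceil\log m\rceil$. ∎

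## Appendix D. Constructions

### D.1 Trees of Clusters

For $d\ge2$, an integer $Q\ge2$, $\varepsilon\in(0,1]$ and $\eta,\tau>0$, consider the stationary kernel
$$
c(x,x')=\frac{1-\varepsilon}{d}\sum_{l=1}^d\cos\big(\eta(x_l-x_l')\big)+\frac\varepsilon Q\sum_{k=0}^{Q-1}\cos\frac{2\pi k(x_1-x_1')}{Q\tau}. \tag{7}
$$
A point with $x_1\in\tau\mathbb Z$ has *colour* $x_1/\tau\bmod Q$. Between such points, the second term equals $\varepsilon$ for equal colours and $0$ otherwise. On them we may therefore take
$$
\phi(x)=\big(\psi(x),\sqrt{\kappa\varepsilon}\,e_{\mathrm{colour}(x)}\big)\in\mathbb R^{2d}\oplus\mathbb R^Q,
$$
where $\psi$ represents the first term.

A *cluster at $u$* consists of $Q$ sites, one of each colour, within distance $Q\tau$ of $u$. A *hub at $u$* is one site of colour 0 within that distance. All sites are chosen distinct.

Take $M\ge2$ hubs and $V$ clusters, with the clusters arranged in a rooted tree that has $M$ leaves. Give each site of a cluster $A$ a weight $\omega_A\ge\max\{\log^2m,1/\varepsilon\}$. We require that each parent has at least $K$ times the weight of its child, and that the cluster sites have total weight at most $m/10$. Give each hub a weight in $[2m/3,2m/3+1]$, so that the total weight $n$ is an integer. Let $P$ be the weights divided by $n$.

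**Lemma D.1.** *Suppose that the following hold in the metric used to select neighbours.*

*(N1) For each site $x$ of a cluster $A$, some ball centred at $x$ contains $A$, its parent if any, and at most one hub.*

*(N2) For each site $x$ of a leaf, some hub is strictly closer to $x$ than all sites of other clusters.*

*Then, for large $m$,*
$$
\frac{\mathcal R_{2n,m}}{\mathcal R_{n,m}}\ge\frac{aMQ}{Q+V(d+Q/K)}.
$$

*Proof.* There are at most $2m$ sites, and $n\le m^2$. By Chernoff's bound, at either sample size all site counts are within 10% of their means, except with probability $o(m^{-2})$. The exceptional event contributes $o(1)$ to $n\mathcal R_{n,m}$, and we work on its complement.

*Size $n$.* One hub and all the clusters together hold fewer than $m$ training points. By (N1), a test point in $A$ has among its neighbours all training points in $A$ and in its parent $A'$. So $A$ contributes at most
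$$
\tfrac{10}{9}\operatorname{tr}\big[T_A(I+T_A+T_{A'})^{-1}\big]
$$
to $n\mathcal R_{n,m}$. The $2d+Q$ eigenvalues of this matrix lie in $[0,1]$. For $f\in0\oplus\mathbb R^Q$ we have $\langle f,T_Af\rangle\le K^{-1}\langle f,T_{A'}f\rangle$. By the min–max principle, all but $2d$ eigenvalues are at most $1/K$, so the trace is at most $2d+Q/K$.

The root contributes at most $\frac{10}9Q$, by rank. A test point at a hub has at least $0.6m$ coincident neighbours, so the hubs contribute at most $2M$. Hence
$$
n\mathcal R_{n,m}\le C\big(Q+V(d+Q/K)\big).
$$

*Size $2n$.* Every hub now holds more than $m$ points. Let $x$ be a site of nonzero colour in a leaf $A$. By (N2), its neighbours lie in $A$ or at hubs. Taking $f=(0,e_{\mathrm{colour}(x)})$ in (2) gives
$$
v(x\mid\mathcal N)\ge\frac{\kappa\varepsilon}{1+2.2\kappa\varepsilon\omega_A}\ge\frac a{\omega_A}.
$$
This site has probability $\omega_A/n$. Therefore $n\mathcal R_{2n,m}\ge aM(Q-1)$. ∎

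### D.2 Proof of Theorem 1(ii)

We may assume $d\le(\log m)/2500$. For larger $d$, work in a coordinate subspace of dimension $\lfloor(\log m)/2500\rfloor$, which changes only $a_1$. Set
$$
J=\Big\lfloor\tfrac15\sqrt{(\log m)/d}\Big\rfloor\ge10,\qquad M=Q=K=\lceil e^{Jd/10}\rceil,\qquad h=\tfrac12(2/3)^J,
$$
$$
\varepsilon=m^{-1/2},\qquad\eta=m^{-1/20},\qquad\tau=h/(100Q).
$$
Since $J^2d\le(\log m)/25$, both $K^{J+3}$ and $1/h$ are at most $m^{1/20}$. The kernel (7) satisfies
$$
1-c(x,x')\le\tfrac12\big(\eta^2+4\pi^2\varepsilon/\tau^2\big)\|x-x'\|^2=o(1)\|x-x'\|^2,
$$
so (AM.2) holds for large $m$.

*The tree.* Put $h_0=0$ and $h_j=h(3/2)^{j-1}$ for $j\ge1$. Thus $h_J=\frac13$ and $h_{J+1}=\frac12$. A maximal $2h$-separated subset of $B(0,\frac16)\subset\mathbb R^{d-1}$ has at least
$$
(12h)^{-(d-1)}\ge(5/4)^{J(d-1)}\ge e^{Jd/10}
$$
points. Choose $M$ of them.

For each chosen $u$, place a hub at $(u,0)$. For $0\le j\le J$, place a cluster at $(u,h_j)$ with site weight $\sqrt m\,K^j$. Its parent is the next cluster above it. The parent of all top clusters is a root at $(0,h_{J+1})$, with site weight $\sqrt m\,K^{J+1}$.

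All sites lie in $\Omega$, and $V\le M(J+2)$. The total cluster weight is at most $(J+2)\sqrt m\,K^{J+3}\le m/10$.

*Conditions (N1–2).* The nominal positions satisfy the following.

- A leaf is at distance 0 from its own hub and $h$ from its parent. It is at least $h$ from all other clusters and at least $2h$ from all other hubs.
- A cluster at level $1\le j\le J$ is within $h_j/\sqrt2$ of its parent and at least $h_j$ from every hub.
- The root is at least $\frac12$ from every hub.

Actual distances differ from nominal ones by at most $h/50$. So (N1–2) hold with room to spare in the Euclidean metric. They also hold in the kernel-induced metric, because uniformly on $\Omega$
$$
\frac{\sqrt{2d(1-c(x,x'))}}{\eta}=(1+o(1))\|x-x'\|+O\big(\sqrt{d\varepsilon}/\eta\big),
$$
and $\sqrt{d\varepsilon}/\eta=o(h)$.

Lemma D.1 gives a ratio of at least $aM/(Jd)$, which exceeds $e^{Jd/20}$ for large $m$. Finally, $Jd\ge\frac1{10}\sqrt{d\log m}$. ∎

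### D.3 Proof of Proposition 2(ii)

Take $\varepsilon=1$ and $M=Q=K=\lfloor\sqrt m/(5\log m)\rfloor$. Choose $\tau$ so large that (AM.2) holds on the plane.

For $1\le i\le M$, let $u_i$ and $u_i'$ be the unit vectors at angles $i/M$ and $i/M-\pi/2+1/(2M)$. Put $s=\sin(1/(2M))$. Then $\langle u_i',u_i\rangle=s$, while $\langle u_k',u_i\rangle\le-s$ for $k<i$.

Let $H$ be large. Place the root at 0, with site weight $K\log^2m$. Place its $M$ children at $H^{2i}u_i$, with site weight $\log^2m$, and place hubs at $H^{2i-1}u_i'$. The total cluster weight is at most $2m/25$. The nominal distances from leaf $i$ are:

- $H^{2i}$ to the root;
- at most $H^{2i}-sH^{2i-1}+H^{2i-2}$ to hub $i$;
- at least $H^{2i}+sH$ to every other hub;
- at least $H^{2i}-H^{2i-2}$ to every other cluster.

For large $H$ these imply (N1–2). Lemma D.1 gives a ratio of at least $aM$. ∎

### D.4 Proof of Theorem 3(ii)

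Constants may now depend on the kernel. Its spectral measure has a finite moment of order $2+2\zeta$ for some $\zeta\in(0,1]$. Hence
$$
\|\phi(te_1)-\phi(0)-tg\|\le C|t|^{1+\zeta}
$$
for some nonzero $g\perp\phi(0)$. In particular $g(0)=0$, and $g(te_1)\asymp t$ for small $t>0$.

Let $J=\lfloor\zeta(\log m)/12\rfloor$ and $t_i=3^im^{-1/4}$ for $1\le i\le J$. Note that $t_J\to0$. Give each point $t_ie_1$ probability $m^{-1/2}$, and put the remaining mass at the origin. Approximating $\phi$ in the span of $\phi(0)$ and $g$ gives
$$
\mathrm{df}(m\Sigma)\le2+C\sqrt m\sum_it_i^{2+2\zeta}\le2+C\,81^Jm^{-\zeta/2}\le C.
$$
By Lemma A.1, $\mathcal R_{m,m}\le C/m$.

At size $2m$, with probability tending to one, the origin holds at least $m$ points and every other atom at most $3\sqrt m$. Since $t_{i+1}-t_i>t_i$, the neighbours of $t_ie_1$ then lie in $\{0,t_1e_1,\dots,t_ie_1\}$. Taking $f=g$ in (2) gives
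$$
v(t_ie_1\mid\mathcal N)\ge\frac{at_i^2}{1+\sqrt m\sum_{k\le i}t_k^2}\ge\frac a{\sqrt m}.
$$
Thus $\mathcal R_{2m,m}\ge aJ/m$. ∎

## Appendix E. Matérn and Self-Decomposable Kernels

Here constants may depend on $d$, $\kappa$ and the kernel. For a Matérn-$\nu$ kernel, $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm. Assumption (AM.2) holds for some $p$, and with $p=\nu$ when $\nu<1$.

### E.1 Proof of Theorem 4 for $\nu<1$

For a training set $S\subset\Omega$ and $x\in\Omega$, define
$$
\Psi=\inf_{t>0}\Big\{t^{2\nu}+\frac1{|S\cap B(x,t)|}\Big\}.
$$
Then $0<\Psi\le5$, and (3) gives $v(x\mid\mathcal N)\le C(\Psi+1/m)$.

Choose $t$ with $t^{2\nu}=\Psi/2$, so that $|S\cap B(x,t)|\le2/\Psi$. Take a rescaled smooth bump $0\le f\le1$ supported in $B(x,t)$ with $f(x)=1$. It has $\|f\|^2\le Ct^{-2\nu}$, so (2) gives $v(x\mid\mathcal N)\ge a\Psi$.

Together with (1), this shows $\mathcal R_{n,m}\asymp\mathbb E\Psi+1/m$. Adding points can only decrease $\Psi$, so $\Lambda_m\le C$. ∎

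### E.2 Proof of Theorem 4 for $\nu\ge1$

The lower bound for $\nu>1$ is Theorem 3(ii). For the upper bound it suffices to prove, for all $n\ge m$,
$$
\mathcal R_{n,m}\le C\Big(\frac{\mathrm{df}(n\Sigma)}n+\frac{\log m}m\Big). \tag{8}
$$
Indeed, $\mathrm{df}(n\Sigma)/n$ decreases in $n$ and is at most $\mathcal R_{n,m}$. Applying (8) at $n'$ and using (1) gives $\Lambda_m\le C\log m$.

*Reduction to cells.* Use Lemma C.1 with $\beta=m/4$, and write $O_z=B(z,\rho_z/2)$. For regular $z$, the ball $O_z$ holds fewer than $m$ training points, except with probability $e^{-am}$. In that case every training point in $A_z$ is a neighbour of every test point in $A_z$. Lemmas A.1 and C.1(d) give
$$
\mathcal R_{n,m}\le\frac Cm+\frac Cn\sum_{z\text{ regular}}\mathrm{df}(T_{A_z}). \tag{9}
$$

There are $O(1)$ cells with $\rho_z=2$. Every other regular cell has $\mu(B(z,\rho_z))\ge m/4$. By Lemma C.1(b) with $j=0$, there are at most $C(n/m)\log m$ regular cells.

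Intersecting balls $O_z$ have radii within a factor 3 of each other. By Lemma C.1(a), each meets at most $C$ others. The regular cells thus split into at most $C$ classes, within each of which the $O_z$ are disjoint. Fix one class $Z'$.

*Patching local functions.* Write $s=k+\sigma$ with $k=\lfloor s\rfloor$. Let $\mathcal H_z\subset\mathcal H$ consist of the functions orthogonal in $L^2(O_z)$ to all polynomials of degree at most $k$. Its codimension is bounded. Let $\chi_z$ be a rescaled smooth cutoff, equal to 1 on $B(z,\rho_z/8)$ and supported in $B(z,\rho_z/4)$.

On a fixed ball, the $H^s$ norm of a function with these vanishing moments is at most a constant times its order-$s$ seminorm. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980). By scaling, for $f_z\in\mathcal H_z$ the function $g_z=\chi_zf_z$ satisfies
$$
\rho_z^{-s}\|g_z\|_{L^2}+\rho_z^{-\sigma}|g_z|_{H^k}+|g_z|_{H^s}\le C\|f_z\|.
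$$

It follows that
$$
\Big\|\sum_{z\in Z'}g_z\Big\|^2\le C\sum_{z\in Z'}\|f_z\|^2.
$$
For $\sigma=0$ this is immediate from the disjoint supports. For $\sigma>0$, split the double integral that defines the fractional seminorm. Pairs in a common $O_z$ contribute at most $\sum_z|g_z|_{H^s}^2$. The other pairs contribute at most $C\sum_z\rho_z^{-2\sigma}|g_z|_{H^k}^2$, because the support of $g_z$ is at distance at least $\rho_z/4$ from the complement of $O_z$.

Thus $\mathcal E(f_z)_z=\sum_z\chi_zf_z$ defines an operator $\bigoplus_z\mathcal H_z\to\mathcal H$ of norm at most $C$. Its value equals $f_z$ on $A_z$. Hence $\mathcal E^*(n\Sigma)\mathcal E$ dominates the direct sum of the compressions of $T_{A_z}$ to $\mathcal H_z$. By the min–max principle,
$$
\sum_{z\in Z'}\mathrm{df}(T_{A_z})\le C|Z'|+C\,\mathrm{df}(n\Sigma).
$$
Summing over the classes and substituting in (9) proves (8). ∎

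### E.3 Proof of Proposition 5

Let $b_1,\dots,b_k$ be the optimal weights in (2) for predicting at 0 from $S=\{x_1,\dots,x_k\}$. Put $x_0=0$ and $b_0=-1$. Then
$$
v(0\mid S)=\kappa\sum_{i,j\ge0}b_ib_j\,c_0(t(x_i-x_j))\,g_t(x_i-x_j)+\sum_{i\ge1}b_i^2.
$$
The matrix with entries $g_t(x_i-x_j)-g_t(x_i)g_t(x_j)$ is a conditional covariance matrix, so it is positive semidefinite. By Schur's product theorem, replacing $g_t(x_i-x_j)$ with $g_t(x_i)g_t(x_j)$ cannot increase the first sum. Since $|g_t|\le1$, the result is at least the error of the weights $b_ig_t(x_i)$ for the design $tS$. Hence $v(0\mid tS)\le v(0\mid S)$.

Contracting a Poisson process by $t$ about the test point multiplies its intensity by $t^{-d}$ and preserves the order of the neighbours. This proves the claim about the risk. ∎

It remains to check the two examples. The squared exponential kernel is self-decomposable with $g_t=c_0^{\,1-t^2}$. A Matérn kernel has the form $c_0(x)=\mathbb E\,e^{-U\|x\|^2}$ with $U$ inverse gamma. By Halgreen (1979), $U$ has the law of $t^2U+U_t$ for some independent $U_t\ge0$. We may therefore take $g_t(x)=\mathbb E\,e^{-U_t\|x\|^2}$.
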